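# Semidefinite Rounding Is Optimal below Quadratic Communication: One-Bit Consensus for Least Squares with Shared Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

One-bit consensus lets federated clients keep different models, provided that their $m$-dimensional sketches have the same signs. Existing guarantees concern stationarity and leave open how good the selected code is. We determine the best approximation ratio attainable with subquadratic communication for well-conditioned least-squares losses, when the models may also contain a block of exactly shared real parameters. The ratio is a number $\rho^\star(\kappa)$, given by a variational formula in the condition number $\kappa$, and it lies between $\kappa/5$ and $1+7\kappa/12$. For any fixed number of clients, Gaussian rounding of a semidefinite relaxation attains it, up to an additive error $\varepsilon m$, with $m\,\mathrm{polylog}\,m$ bits. For every smaller ratio, there is a fixed number of clients for which $\Omega(m^2)$ bits are necessary, which is the cost of sending the Hessians. This lower bound is unconditional and allows arbitrary interaction and local computation. Without shared real parameters, finding a near-optimal code still takes $\Theta(m^2)$ bits for every $\kappa>1$, although we do not determine the exact ratio in that case.

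## 1 Introduction

Personalized federated learning must specify what its clients have in common. They may share part of a model (Zhu et al., 2025) or stay close to a common anchor (Dinh et al., 2020). A more recent choice is to share a binary code. pFed1BS (Cheng et al., 2026) aligns model sketches with a majority-vote sign vector. FICO (Anonymous, 2027) requires all sketches to lie in one sign cell, and selects that cell from compressed local costs. The theory for both methods concerns stationarity. Neither compares the selected code with the best one. This leaves the following question open: *how good a code can clients find with little communication?*

Communication lower bounds for optimization mostly address convex problems (Alistarh & Korhonen, 2021; Ghadiri et al., 2024). Quadratic bounds are known for linear-algebraic tasks that allow poor conditioning (Dagan et al., 2019). In our setting, once the code is fixed, the remaining problem is solved with nearly linear communication. The difficulty lies in choosing the code.

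Semidefinite programming followed by Gaussian rounding is the classical method for such choices (Goemans & Williamson, 1995; Nesterov, 1998). Its optimality among polynomial-time algorithms rests on complexity assumptions (Raghavendra, 2008; Briët et al., 2017). Fei et al. (2025) prove an unconditional analogue for linear programming in multi-pass streaming. We prove one for semidefinite programming in communication.

Our hard instances hide a non-Gaussian vector in a random subspace, in the spirit of Bandeira et al. (2020). Dudeja & Hsu (2024) prove communication bounds for finding a non-Gaussian direction when the signal vanishes with the dimension. At constant signal strength, bounds for related models cover first-order methods (Celentano et al., 2020) and low-degree polynomials (Fu et al., 2026). We need a strong signal and arbitrary protocols, so we prove the required bound in full.

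The contributions, all for well-conditioned least squares, are as follows.

- **A guarantee for the code.** A protocol with nearly linear communication comes within a factor $\rho^\star(\kappa)$ of the best code, up to a small additive error. It applies with or without shared real parameters (Theorem 1).
- **A matching lower bound.** When shared real parameters are allowed, every better ratio needs $\Omega(m^2)$ bits for some constant number of clients (Theorem 2). Both results hold for every agreement rule given by finitely many intervals.
- **Quadratic complexity of the original formulation.** For FICO's constraint alone, some ratio $\rho_0>1$ already needs $\Omega(m^2)$ bits (Theorem 3). A method that sends $O(m)$ bits per round therefore needs $\Omega(m)$ rounds to guarantee a near-optimal code.

## 2 Problem Formulation

There are $K$ clients with positive weights $p_k$ summing to one. Client $k$ has a personalized model $w_k\in\mathbb R^d$, and all clients share $z\in\mathbb R^{d_0}$. Its private loss and the total loss are

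$$f_k(w,z)=\|M_kw+N_kz-y_k\|^2,\qquad f(W,z)=\sum_kp_kf_k(w_k,z).$$

The public sketch $H\in\mathbb R^{m\times d}$ has orthonormal rows.

An *agreement rule* is a finite family $\mathcal C$ of nonempty closed intervals whose union contains more than one point. The *sign rule* is $\{[\tau,\infty),(-\infty,-\tau]\}$ with $\tau>0$. The *binary rule* is $\{\{1\},\{-1\}\}$. A code $v\in\mathcal C^m$ specifies the cell $C_v=v_1\times\dots\times v_m$. Its cost is

$$J(v)=\min\{f(W,z):Hw_k\in C_v\text{ for all }k\}-\min f,\qquad J^\star=\min_vJ(v).\tag{1}$$

The sign rule with $d_0=0$ gives the problem of Anonymous (2027). Taking $d_0>0$ adds a shared model component or a common anchor.

The class $\mathcal I_m(\kappa,\Gamma)$ is defined in Appendix B. The parameter $\kappa>1$ is the condition number in the personalized variables. The parameter $\Gamma$ bounds $K$, $d_0/m$, the scale of the data and the overall conditioning.

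A protocol is any randomized interactive procedure whose messages are visible to everyone. Local computation is unrestricted. The transcript and public coins determine a code $\hat v$, and the cost is the maximum total number of bits sent. The protocol has *guarantee* $(\rho,\varepsilon)$ on a class if every instance in that class satisfies

$$\mathbb E\,J(\hat v)\le\rho J^\star+\varepsilon m.\tag{2}$$

## 3 Proposed Method

The method selects each symbol by comparing projection costs, as FICO does. The points to be projected are drawn from a Gaussian distribution computed by a semidefinite program.

### 3.1 Reduction and relaxation

Give $\mathbb R^K$ the inner product $\sum_kp_kx_kx_k'$, and give $\mathbb R^{m\times K}$ the sum of this product over rows. Norms, covariances and traces on these spaces refer to these products. Define

$$Z=\bigcup_{I\in\mathcal C}I^K,\qquad D(x)=\operatorname{dist}(x,Z)^2.$$

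Sketches $S=[s_1,\dots,s_K]$ lie in a common cell exactly when every row of $S$ lies in $Z$. Eliminating all other variables leaves a quadratic,

$$Q(S)=\min\{f(W,z):Hw_k=s_k\text{ for all }k\}-\min f=\langle S-a,A(S-a)\rangle.$$

Put $B=I-A$ and

$$\mathcal E(h)=\sum_{j=1}^mD\big((a+Bh)_j\big)+\langle h,ABh\rangle.\tag{3}$$

This is the forward–backward envelope (Themelis et al., 2018). Let $v(h)$ be the code obtained by projecting each row of $a+Bh$ onto $Z$.

**Lemma 1.** *We have $I/\kappa\preceq A\preceq I$, and $J(v(h))\le\mathcal E(h)$ for every $h$. Some $h^\star$ satisfies $\mathcal E(h^\star)\le J^\star$ and $\|h^\star\|^2\le\kappa J^\star$.*

For a mean $\bar h$ and a covariance $Y\succeq0$, let $G\sim N(0,Y)$ and define

$$V(\bar h,Y)=\langle\bar h,AB\bar h\rangle+\operatorname{tr}(ABY)+\sum_j\inf_{U_j}\mathbb E\,D(U_j).\tag{4}$$

Here $U_j$ ranges over random vectors with the same mean and covariance as $(a+B\bar h+BG)_j$. Minimizing $V$ is a semidefinite relaxation: each row has a local distribution, consistent with one global moment matrix.

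### 3.2 Gaussian rounding

For a square-integrable random vector $U\in\mathbb R^K$, write $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$ and set

$$\Phi(U)=\mathbb E\,D(U)+\frac{\operatorname{Var}U}{\kappa-1},\qquad U^{(t)}\sim N(\mathbb EU,\;t^2\operatorname{Cov}U).$$

The threshold of the rule is

$$\rho^\star(\kappa)=\sup\ \inf_{t\ge0}\ \frac{\sum_i\Phi(U_i^{(t)})}{\sum_i\Phi(U_i)}.\tag{5}$$

The supremum is over $K$, the weights, and finite families $(U_i)$ with positive denominator. It measures the loss from replacing arbitrary local distributions by Gaussians with one common scale.

**Lemma 2.** *For every $(\bar h,Y)$ and $\varepsilon>0$,*

$$\min_{t\ge0}\big\{\mathbb E\,\mathcal E(\bar h+tG)+\varepsilon mt^2\big\}\le\rho^\star(\kappa)\big(V(\bar h,Y)+\varepsilon m\big).$$

### 3.3 Algorithm

We solve the relaxation by sketched matrix multiplicative weights (Arora & Kale, 2016). This needs only products with $A$.

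**Lemma 3.** *Fix the rule, $\kappa$, $\Gamma$ and $\varepsilon>0$. With $m(\log m)^{O(1)}$ bits, the server can obtain $(\bar h,Y)$ such that $Y$ has rank $O(\log m)$, $\|\bar h\|^2+\operatorname{tr}Y=O(m)$, and $\mathbb E\,V(\bar h,Y)\le J^\star+\varepsilon m$.*

Appendix A lists the complete procedure.

## 4 Theoretical Analysis

Fix an agreement rule and $\kappa>1$. Implied constants may depend on everything except $m$ and the instance.

**Theorem 1 (Upper bounds).** *For every $\Gamma$ and $\varepsilon>0$, the guarantee $(\rho^\star(\kappa),\varepsilon)$ is attainable on $\mathcal I_m(\kappa,\Gamma)$ with $m(\log m)^{O(1)}$ bits. The guarantee $(1,\varepsilon)$ is attainable with $O(m^2)$ bits.*

**Theorem 2 (Optimality of the ratio).** *For every $1\le\rho<\rho^\star(\kappa)$ there are $\Gamma,\varepsilon,c>0$ such that, for all large $m$, every protocol with guarantee $(\rho,\varepsilon)$ on $\mathcal I_m(\kappa,\Gamma)$ sends at least $cm^2$ bits.*

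Thus raising the budget from nearly linear to any $o(m^2)$ does not improve the ratio that can be guaranteed for all $\Gamma$. The instances in Theorem 2 use the shared block $z$. The next result does not.

**Theorem 3 (One-bit consensus alone).** *For the sign rule there are $\rho_0>1$ and $\Gamma,\varepsilon,c>0$ with the following property. For all large $m$, the guarantee $(\rho_0,\varepsilon)$ requires $cm^2$ bits even on the instances of $\mathcal I_m(\kappa,\Gamma)$ with $d_0=0$ and $H=I$.*

The proofs are in Appendix C.

## 5 Values of the Threshold

By scaling, the threshold of the sign rule does not depend on $\tau>0$. We take $\tau=1$ from now on.

**Proposition 1.**

*(a) For the sign rule,*

$$\max\Big\{\frac{\kappa}{1+2(\kappa-1)/\pi},\ \frac\kappa5\Big\}\le\rho^\star(\kappa)\le\min\Big\{\kappa,\ 1+\frac{7\kappa}{12}\Big\}.$$

*(b) For the binary rule restricted to instances with $a=0$, Theorems 1 and 2 hold with $\rho^\star(\kappa)$ replaced by $\kappa-\frac2\pi(\kappa-1)$.*

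In particular, the sign rule has $\rho^\star(\kappa)>1$ for every $\kappa>1$. A single cost-weighted vote at the unconstrained optimum, which is the code $v(0)$, guarantees the ratio $\kappa$. For large $\kappa$, the relaxation improves this by a constant factor. The constant $2/\pi$ in (b) is that of Nesterov (1998).

## 6 Conclusion

For well-conditioned least squares with shared real parameters, code selection has a sharp communication threshold. Semidefinite rounding reaches it with nearly linear communication, and passing it costs as much as transmitting the Hessians. The exact ratio remains open when $d_0=0$, and also when the number of clients is fixed independently of the target ratio.

## A Algorithm

**Algorithm 1.**

1. Compute the unconstrained sketches $a$ by distributed gradient descent.
2. Compute $(\bar h,Y)$ by Lemma 3. Apply $B$ to $\bar h$ and to the columns of a low-rank factor of $Y$.
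3. At the server, choose $t$ minimizing the left side of Lemma 2.
4. Draw $G\sim N(0,Y)$ and broadcast the code $v(\bar h+tG)$.

## B Assumptions for the Analysis

The class $\mathcal I_m(\kappa,\Gamma)$ consists of the instances satisfying both assumptions below.

**Assumption A1 (Personalized curvature).** For each $k$, $\|M_k\|_{\rm op}\le1$ and $f_k(w,z)-\|w\|^2/\kappa$ is jointly convex. When $d_0=0$, this says $I/\kappa\preceq M_k^\top M_k\preceq I$.

**Assumption A2 (Scale).** We have $d_0\le\Gamma m$, $p_k\ge1/\Gamma$, $\|\nabla^2f_k\|_{\rm op}\le\Gamma$ and $\|\nabla f_k(0)\|\le\Gamma\sqrt m$. The total loss $f$ is $1/\Gamma$-strongly convex.

These imply $K\le\Gamma$, $\|a\|^2=O(m)$, and $J(v)=O(m)$ for every code.

## C Communication Theorems and Proofs

We write $\beta=\kappa-1$, and "w.h.p." means with probability tending to one. Theorem 1 uses Lemmas 1–3. Theorems 2 and 3 use Lemma 4 below. Appendix D proves all four lemmas.

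### C.1 Proof of Theorem 1

Lemmas 1–3 give $\mathbb EJ(\hat v)\le\rho^\star(J^\star+2\varepsilon m)$ for Algorithm 1. Since $V(\bar h,Y)=O(m)$, the chosen $t$ is bounded by a constant. Computing $a$ and the products in Step 2 to inverse-polynomial accuracy therefore adds $o(m)$ to the cost. Rescaling $\varepsilon$ proves the first claim.

For the second, each client sends the quadratic $(s,z)\mapsto\min_{Hw=s}f_k(w,z)$. It rounds the Hessian entries on and above the diagonal independently and without bias to multiples of $\zeta/\sqrt m$. It rounds the linear coefficients to multiples of $\zeta$. The resulting $O(m^2)$ integers have sum of squares $O(m^2/\zeta^2)$, so they take $O(m^2)$ bits. W.h.p. the Hessian error has operator norm $O(\zeta)$.

For small $\zeta$, strong convexity keeps the minimizers of both the true and the rounded problem within $O(\sqrt m)$ of the origin, for every code. Hence every $J(v)$ changes by $O(\zeta m)$. The server minimizes the rounded cost. ∎

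### C.2 A hidden direction

Call $\psi:\mathbb R^R\to(0,\infty)$ *admissible* if it is smooth and constant outside a compact set, and $\nu=\psi\cdot N(0,I_R)$ is a probability law with mean zero and covariance $I_R$.

Fix finitely many admissible functions, $\delta\in(0,1)$ and $\alpha>0$. Assign one of the functions to each of $P$ players. Draw $u$ uniformly from the unit sphere of $\mathbb R^r$. Given $u$, all the following matrices are independent. A player with function $\psi$ has $N$ matrices $X_j\in\mathbb R^{R\times r}$, where $N/r\to\alpha/P$. Each has density $\psi(X_ju)$ relative to the standard Gaussian. The player observes only

$$G_j=\sqrt{1-\delta^2}\,X_j+\delta W_j,$$

where the $W_j$ are standard Gaussian matrices.

**Lemma 4.** *For every $\eta>0$ there is $P_0$ such that the following holds for each fixed $P\ge P_0$. If protocols with $o(r^2)$ bits output unit vectors $\hat u$ along a sequence $r\to\infty$, then $\limsup\mathbb P(|\langle\hat u,u\rangle|\ge\eta)\le\eta$.*

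We also use a standard uniform estimate. Let $G^\circ$ be a standard Gaussian matrix with $O(m)$ rows and at most $r$ columns. Let $\vartheta\ge0$ be $O(1)$-Lipschitz, and fix $T,\zeta>0$. If $r/m$ is a sufficiently small constant, then w.h.p.

$$\vartheta(G^\circ x)\ge\big(\mathbb E\,\vartheta(G^\circ x)^2\big)^{1/2}-\zeta\sqrt m\qquad\text{for all }\|x\|\le T.\tag{C.1}$$

Indeed, Gaussian concentration gives this at a fixed $x$, with $\zeta/2$ in place of $\zeta$, except with probability $e^{-\Omega(m)}$. A net of size $e^{O(r)}$ and the bound $\|G^\circ\|_{\rm op}=O(\sqrt m)$ extend it to the ball.

### C.3 Proof of Theorem 2

**Step 1: Choose the local distributions.** By (5), there are $R$, weights $p_1,\dots,p_R$, and random vectors $U_1,\dots,U_n\in\mathbb R^R$ such that

$$\Phi_G:=\inf_t\frac1n\sum_i\Phi(U_i^{(t)})>\rho\,\Phi_U,\qquad\text{where }\Phi_U:=\frac1n\sum_i\Phi(U_i).$$

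Since $\rho\ge1$, some $U_i$ is nonconstant. Write $U_i=a_i+L_i\xi_i$, where $\xi_i$ is centered with covariance $I_R$.

The number $\Phi_G$ depends only on the pairs $(a_i,L_i)$. The number $\Phi_U$ is continuous in the laws of the $\xi_i$ for the quadratic Wasserstein distance. Each of these laws can be approximated by an admissible one: truncate, smooth, recenter and whiten it, then mix in a little Gaussian mass. Taking $\delta$ small, we may therefore assume that $\xi_i$ has the law of $G_ju$ for an admissible $\psi_i$.

Fix $\varepsilon>0$ and $\Phi_1$ with $\rho\Phi_U+\varepsilon<\Phi_1<\Phi_G$.

**Step 2: Build the instance.** We choose large constants $\Lambda$, $\alpha$ and $P$, in this order, with $P$ a multiple of $n$. Put $r=\lfloor m/\alpha\rfloor$. Split $[m]$ into $P$ nearly equal blocks $I_\ell$, and assign each index $i$ to $P/n$ of them. Write $a_j,L_j$ for the parameters assigned to coordinate $j$. Player $\ell$ holds $(G_j)_{j\in I_\ell}$.

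Take $H=I$. The shared block is $(z,\sqrt m\,x)$, where $z\in\mathbb R^{m\times R}$ and $x\in\mathbb R^r$. Player $\ell$ simulates $R$ clients $(k,\ell)$, with weights $p_k/P$ and losses

$$f_{k,\ell}=\frac1\kappa\|w-a_{\cdot k}\|^2+\frac\beta\kappa\Big\|w-a_{\cdot k}-\frac\kappa\beta z_{\cdot k}\Big\|^2+\Lambda P\sum_{j\in I_\ell}\|z_j-L_jG_jx\|^2.$$

These losses satisfy A1. Their first two terms sum to $\|w-a_{\cdot k}-z_{\cdot k}\|^2+\|z_{\cdot k}\|^2/\beta$, and $\min f=0$. With $\mathcal Gx=(L_jG_jx)_j$, we get

$$J(v)=\min_{z,x}\Big\{\sum_j\operatorname{dist}(a_j+z_j,v_j^R)^2+\frac{\|z\|^2}\beta+\Lambda\|z-\mathcal Gx\|^2\Big\}.\tag{C.2}$$

Given $u$ and a unit vector $x$, the quantity $\|\mathcal Gx\|^2$ is a sum of independent subexponential variables. Its mean is $\Theta(m)$ and does not depend on $x$. By Bernstein's inequality and a net, all singular values of $\mathcal G$ are w.h.p. $\Theta(\sqrt m)$, with constants uniform over large $\alpha$. Hence A2 holds w.h.p. for a constant $\Gamma$.

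Choosing $x=u$, $z=\mathcal Gu$ and the nearest cells gives $J^\star\le(\Phi_U+o(1))m$ w.h.p.

**Step 3: Show that a good code reveals $u$.** The function

$$\vartheta(z)=\Big(\sum_jD(a_j+z_j)+\|z\|^2/\beta\Big)^{1/2}$$

is $\sqrt{1+1/\beta}$-Lipschitz. Suppose $J(v)\le\Phi_1m$, and let $(z,x)$ attain (C.2). Then $\vartheta(z)^2\le\Phi_1m$ and $\|z-\mathcal Gx\|^2\le\Phi_1m/\Lambda$. It follows that

$$\|x\|\le T,\qquad\vartheta(\mathcal Gx)\le\big(\sqrt{\Phi_1}+C\Lambda^{-1/2}\big)\sqrt m,$$

where $T$ and $C$ do not depend on $\Lambda$, $\alpha$ or $P$.

On $u^\perp$, the matrices $G_j$ are standard Gaussian. For each fixed $x'\perp u$ of norm at most $T$, taking $t=\|x'\|$ in the definition of $\Phi_G$ gives $\mathbb E\,\vartheta(\mathcal Gx')^2\ge(\Phi_G-o(1))m$. Apply (C.1) to the component of $x$ orthogonal to $u$. This gives

$$\vartheta(\mathcal Gx)\ge\big(\sqrt{\Phi_G}-2\zeta-C|\langle x,u\rangle|\big)\sqrt m.$$

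Choose $\zeta$ small, $\Lambda$ large, and then $\alpha$ large. Since $\Phi_1<\Phi_G$, we obtain $\eta_1>0$, independent of $P$, such that w.h.p. every code with $J(v)\le\Phi_1m$ has $|\langle x,u\rangle|\ge\eta_1$.

**Step 4: Apply Lemma 4.** Suppose the theorem fails for these $\Gamma$ and $\varepsilon$. Then, along a sequence $m\to\infty$, protocols with $o(m^2)$ bits have guarantee $(\rho,\varepsilon)$. By Markov's inequality, they return $J(\hat v)\le\Phi_1m$ with probability at least $\eta_2-o(1)$, where $\eta_2=1-(\rho\Phi_U+\varepsilon)/\Phi_1>0$.

For fixed $\hat v$, the objective in (C.2) is smooth and strongly convex in $(z,\sqrt m\,x)$, with bounded condition number. Gradient descent with rounded messages finds its minimizer $x$ to accuracy $o(1)$ using $m(\log m)^{O(1)}$ further bits. Normalizing the result gives $|\langle\hat u,u\rangle|\ge\eta_1/(2T)$ with probability at least $\eta_2-o(1)$. Choose $P$ from Lemma 4 with $\eta=\min\{\eta_1/(2T),\eta_2/2\}$. This is a contradiction. ∎

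### C.4 Proof of Theorem 3

We store $x$ inside the code. Take $R=1$, and choose $\psi$ and $\delta$ so that $\mathbb E(1-|G_ju|)^2\le0.01$.

Use $r$ auxiliary groups of $n^2$ coordinates each, where $r=\lfloor m/(\alpha+n^2)\rfloor$. The remaining $m_1=m-n^2r$ coordinates are the main ones. Let $x_i(w)$ be the sum of $w$ over auxiliary group $i$, divided by $n\sqrt r$. Identify codes with sign vectors, so that $\|x(v)\|\le n$. For a large constant $n$, w.h.p. some code has $\|x(v)-u\|\le0.1$.

Split the main coordinates among $P$ equally weighted clients and set

$$q_\ell(w)=\sum_{j\in I_\ell}\big(w_j-G_jx(w)\big)^2,\qquad f_\ell(w)=\frac{\|w\|^2+\theta q_\ell(w)}\kappa,\qquad q=\sum_\ell q_\ell.$$

For large $\alpha$, w.h.p. the stacked matrix $G$ has norm at most $2\sqrt{m_1}$. Then A1 and A2 hold for small $\theta>0$. Choosing the main signs to be $\operatorname{sign}(G_ju)$ gives a code with $q(v)\le0.1m_1$.

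Apply (C.1) on $u^\perp$ to the distance from $\{\pm1\}^{m_1}$. For a standard normal $g$ and every $t$, we have $\mathbb E(1-t|g|)^2\ge1-2/\pi>0.36$. Thus, for large $\alpha$, w.h.p. every code with $|\langle x(v),u\rangle|\le0.03$ has $q(v)\ge0.3m_1$.

If $w=v+\Delta\in C_v$, then $\|w\|^2\ge m+\|\Delta\|^2$ and $q_\ell(w)\ge q_\ell(v)-C\sqrt m\|\Delta\|$. Minimizing over $\Delta$, and comparing with $w=v$, gives uniformly in $v$

$$\kappa J(v)=m+\frac\theta Pq(v)+O(\theta^2m).$$

For small $\theta$, every code with $q(v)\ge0.3m_1$ therefore has $J(v)\ge J^\star+c'm$ for a constant $c'>0$. Also $J^\star\le m$. Take $\rho_0-1=\varepsilon=c'/4$. By Markov's inequality, the guarantee $(\rho_0,\varepsilon)$ yields $|\langle x(\hat v),u\rangle|>0.03$ with probability at least $1/2-o(1)$. For large $P$, Lemma 4 excludes this with $o(m^2)$ bits. ∎

## D Supporting Lemmas and Proofs

### D.1 Proof of Lemma 1

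By A1, $f_k-\|Hw\|^2/\kappa$ is jointly convex. Partial minimization gives $A\succeq I/\kappa$. Moving each unconstrained optimal model by $H^\top(s_k-a_{\cdot k})$, with $z$ fixed, gives $A\preceq I$.

Since $B\succeq0$, all $x$ and $h$ satisfy

$$\langle x,Ax\rangle\le\|x\|^2-2\langle x,Bh\rangle+\langle h,Bh\rangle=\|x-Bh\|^2+\langle h,ABh\rangle.$$

Taking $a+x$ to be the projection of $a+Bh$ proves $J(v(h))\le\mathcal E(h)$.

If $S^\star$ is optimal and $h^\star=S^\star-a$, then $\mathcal E(h^\star)\le\|Ah^\star\|^2+\langle h^\star,ABh^\star\rangle=J^\star$. Finally, $\|h^\star\|^2\le\kappa J^\star$ because $A\succeq I/\kappa$. ∎

### D.2 Proof of Lemma 2

The eigenvalues of $B$ are at most $\beta/\kappa$, so $AB\succeq B^2/\beta$. For any $U_j$ allowed in (4), it follows that

$$w:=\operatorname{tr}(ABY)-\sum_j\operatorname{Var}U_j/\beta\ge0.$$

Moreover,

$$\mathbb E\,\mathcal E(\bar h+tG)=\langle\bar h,AB\bar h\rangle+\sum_j\Phi(U_j^{(t)})+t^2w.$$

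Add to the family finitely many random vectors supported on $Z$, with total variance $\beta(w+\varepsilon m)$. They add exactly $w+\varepsilon m$ to the denominator in (5), and at least $t^2(w+\varepsilon m)$ to the numerator. Hence

$$\min_t\Big\{\sum_j\Phi(U_j^{(t)})+t^2(w+\varepsilon m)\Big\}\le\rho^\star\Big(\sum_j\Phi(U_j)+w+\varepsilon m\Big).$$

Add $\langle\bar h,AB\bar h\rangle$ to both sides and take the infimum over the $U_j$. This proves the lemma when $\rho^\star\ge1$, which holds whenever some deterministic vector lies outside $Z$.

The only other case is a rule containing the interval $\mathbb R$. Then an optimal code is known without communication, and we adopt the convention $\rho^\star=1$, under which the same argument applies. ∎

### D.3 Proof of Lemma 3

Here $C$ depends only on the rule, $\kappa$ and $\Gamma$.

**Step 1: Write a Lipschitz convex program.** Regard a matrix $X\succeq0$ as the second moment of a vector $(\sqrt m\,s,h,s')$, where $s$ and $s'$ are scalars. With $x=sa+Bh$, define the linear statistic and the norm

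$$\mathcal L(X)=\big(\mathbb Es^2,\ \mathbb E[sx],\ (\mathbb Ex_jx_j^\top)_j\big),\qquad\|(\sigma,y,\Sigma)\|_*=m|\sigma|+\sqrt m\|y\|+\sum_j\|\Sigma_j\|_1.$$

Here $\|\cdot\|_1$ is the trace norm. Checking rank-one matrices gives $\|\mathcal L(X)\|_*\le C\|X\|_1$.

For a large constant $\Lambda$, put

$$F(X)=\mathbb E\langle h,ABh\rangle+\inf_{(U_j)}\Big\{\sum_j\mathbb ED(U_j)+\Lambda\big\|\mathcal L(X)-\big(1,(\mathbb EU_j)_j,(\mathbb EU_jU_j^\top)_j\big)\big\|_*\Big\}.$$

This function is convex, and its subgradients have operator norm at most $C\Lambda$. By Lemma 1, some $X^\star$ of trace $C_0m$ has $F(X^\star)\le J^\star$, where $C_0$ is a known constant. Indeed, take $s=1$ and $h=h^\star$, and use $s'$ as slack.

**Step 2: Run multiplicative weights.** We use the following regret bound (Arora & Kale, 2016). Let $M_1,\dots,M_T$ be any symmetric $n\times n$ matrices of norm at most $L$, with $T\ge\log n$. Put $\gamma=L^{-1}\sqrt{\log n/T}$. The trace-one matrices proportional to $\exp(-\gamma\sum_{i<t}M_i)$ have average inner product with $M_t$ at most

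$$\lambda_{\min}\Big(T^{-1}\sum_tM_t\Big)+2L\sqrt{\log n/T}.$$

Let $X_t$ be this iterate scaled to trace $C_0m$. Apply $\exp(-\frac\gamma2\sum_{i<t}M_i)$ to $k$ independent standard Gaussian vectors. Let $\hat X_t$ be their empirical second moment, scaled to the same trace, and choose $M_t\in\partial F(\hat X_t)$.

For centered jointly Gaussian scalars, $\operatorname{Var}(gg')\le2\,\mathbb Eg^2\,\mathbb Eg'^2$. Summing this bound shows that $\mathbb E\|\mathcal L(\hat X_t-X_t)\|_*\le Cm/\sqrt k$. The same bound holds for the error in the first term of $F$. It also covers the trace normalization, which changes the empirical matrix by $Cm/\sqrt k$ in expected trace norm.

By convexity, the average $\bar X$ of the $\hat X_t$ satisfies

$$\mathbb EF(\bar X)\le J^\star+C\Lambda m\big(k^{-1/2}+\sqrt{\log m/T}\big).$$

Take $k=\lceil\Lambda^4\rceil$ and $T=\lceil C\Lambda^4\log m\rceil$. The error is then at most $Cm/\Lambda$.

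**Step 3: Restore exact consistency.** Choose $(U_j)$ attaining $F(\bar X)$ within $m/\Lambda$, and let $\Delta m$ be their moment mismatch in $\|\cdot\|_*$. Then $\mathbb E\Delta\le C/\Lambda$. If $\Delta>\Lambda^{-1/2}$, output $(0,0)$. This has value $O(m)$ and occurs with probability at most $C\Lambda^{-1/2}$.

Otherwise, using the moments in $\bar X$, put $\bar h=\mathbb E[sh]/\mathbb Es^2$, and let $Y$ be the second moment of $h-s\bar h$. Write $\Sigma_j=\operatorname{Cov}U_j$ and $\Sigma_j'=(BYB)_{jj}$. The mismatch bound and Cauchy–Schwarz give

$$\sum_j\|(a+B\bar h)_j-\mathbb EU_j\|^2+\sum_j\|\Sigma_j-\Sigma_j'\|_1\le C\Delta m.$$

Write $U_j=\mathbb EU_j+\Sigma_j^{1/2}\xi_j$ with $\xi_j$ centered and isotropic, and define

$$U_j'=(a+B\bar h)_j+\Sigma_j'^{1/2}\xi_j.$$

These vectors are allowed in (4). The inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_1$ (Powers & Størmer, 1970) gives $\sum_j\mathbb E\|U_j'-U_j\|^2\le C\Delta m$. Since $\sqrt D$ is 1-Lipschitz, the value increases by at most $C\sqrt\Delta\,m$. Thus $\mathbb EV\le J^\star+C\Lambda^{-1/4}m$.

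**Step 4: Count bits.** Each client can minimize over $\{w:Hw=s_k\}$ by itself. By A2, distributed gradient descent on $z$ then computes a product with $A$ to inverse-polynomial accuracy in $O(\log m)$ rounds of $O(m\log m)$ bits. The same holds for $a$.

Applying $\sum_{i<t}M_i$ takes $O(1)$ products with $A$. The matrices in the exponents have norm $O(\log m)$. Taylor polynomials of degree $O(\log m)$ therefore suffice, and numerical errors grow by at most $m^{O(1)}$. Since $F$ is Lipschitz in its statistics, inverse-polynomial errors add $o(m)$ in Steps 2 and 3. The total cost is $m(\log m)^{O(1)}$ bits. ∎

### D.4 Proof of Lemma 4

We stop the protocol when it has learned about $\iota r$ nats, following the truncation idea of Raz (2017). We then show that it has learned only $O(\iota^2r)$ nats on average, so that it rarely stops.

The other ingredients are pinning (Montanari, 2008; Eldan, 2020), replica and cavity calculations (Talagrand, 2011), and Fisher-information bounds (Aras et al., 2019; Barnes et al., 2020).

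Below, $C$ depends only on $R$ and the admissible functions. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters. Fix $0<\iota<1/20$. Take $P$ so large that, for large $r$,

$$NR\le r,\qquad(\max\psi/\min\psi)^{2N}\le e^{\iota r}.\tag{D.1}$$

Fix the protocol's coins, and pad it to exactly $b$ bits, where $r\le b=o(r^2)$.

**Step 1: Stop the protocol.** Let $\Pi_t$ be the first $t$ bits. Let $\pi_t$ be the posterior density of $u$ given $\Pi_t$, relative to the uniform law.

The inputs consistent with a prefix form a product set. Given the latent matrices, the probability of the prefix is therefore $\prod_\ell h_\ell(X^{(\ell)})$. Here $X^{(\ell)}$ stacks the matrices of player $\ell$, and $h_\ell$ is the probability of an event under that player's noise $W$.

Write $\varphi=\nabla\log\psi$, and $g(u)=(\varphi(X_ju))_j$ for each player. The function $\varphi$ and its derivatives are bounded. The spherical gradient of $\log\pi_t$ is $\sum_\ell\sigma_{\ell,t}$, where

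$$\sigma_{\ell,t}=\mathbb E\big[(I-uu^\top)X^{(\ell)\top}g(u)\mid\Pi_t,u\big].$$

Given $u$, these are martingales starting at zero, and only the speaker's martingale changes at each step. They are therefore orthogonal. Doob's inequality gives $\mathbb E\max_t\|\nabla\log\pi_t(u)\|^2=O(r^2)$.

Define

$$\lambda_t=\exp\Big(\frac{\log\pi_t(u)-\iota r}{\sqrt r}\Big),\qquad\Lambda_t=\sum_{t'\le t}\lambda_{t'}.$$

Using an independent uniform variable, define a stopping time $\tau$ whose conditional probability of exceeding $t$ is $1/(1+\Lambda_t)$. Let $T=(\Pi_{\tau\wedge b},\mathbf 1\{\tau\le b\})$, and let $\pi_T$ be the posterior density given $T$.

The likelihood of $T$ is $\chi(u)\prod_\ell h_\ell(X^{(\ell)})$. The factor $\chi$ is $\lambda_\tau/((1+\Lambda_{\tau-1})(1+\Lambda_\tau))$ if $\tau\le b$, and $1/(1+\Lambda_b)$ otherwise. In either case $\|\nabla\log\chi\|\le3\max_t\|\nabla\log\lambda_t\|$. Writing $\sigma_\ell=\sigma_{\ell,\tau\wedge b}$, orthogonality gives

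$$\mathbb E\|\nabla\log\pi_T(u)\|^2\le2\sum_\ell\mathbb E\|\sigma_\ell\|^2+O(r).\tag{D.2}$$

W.h.p. we have $\tau>0$. Except with probability $1/r$, stopping occurs no later than the first time that $\lambda_t>r$. So w.h.p. the prefix preceding $T$ has log-density at most $\iota r+\sqrt r\log r$ at $u$.

Passing from that prefix to $T$ multiplies the density by at most the ratio of their unconditional probabilities. Each prefix precedes at most four values of $T$, so this ratio has expectation at most $4b$. Consequently,

$$\pi_T(u)\le e^{2\iota r}\quad\text{w.h.p.}\tag{D.3}$$

The probability of stopping while $\log\pi_t(u)<\iota r/2$ is at most $(b+1)e^{-\iota\sqrt r/2}$. Also $\log\pi_t\ge-O(r)$, because each $\psi$ is bounded above and below. Compare the true posterior with the density that equals $\pi_\tau$ on $\{\tau\le b\}$ and equals one otherwise. Nonnegativity of relative entropy gives

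$$I(u;T)\ge\mathbb E\big[\mathbf 1\{\tau\le b\}\log\pi_\tau(u)\big]\ge\tfrac12\iota r\,\mathbb P(\tau\le b)-o(r).\tag{D.4}$$

**Step 2: Introduce replicas.** Fix one player and omit its index. Put $\varepsilon_r=\sqrt b/r$, and draw $s$ uniformly from $[0,\varepsilon_r]$. Set $\theta=(\sqrt r\,u,g(u))$, and let $\mathcal O$ be $\sqrt s\,\theta$ plus independent standard Gaussian noise. Define the view $\mathcal V=(T,X,s,\mathcal O)$.

For a Gaussian observation of strength $s$, the standard identity is

$$\frac d{ds}\mathbb E\operatorname{tr}\operatorname{Cov}(\theta\mid\mathcal V)=-\mathbb E\|\operatorname{Cov}(\theta\mid\mathcal V)\|_F^2.$$

Since $\|\theta\|^2\le Cr$, averaging over $s$ gives

$$\mathbb E\|\operatorname{Cov}(\theta\mid\mathcal V)\|_F^2\le Cr/\varepsilon_r.\tag{D.5}$$

Let $u^1=u,u^2,u^3,\dots$ be conditionally independent posterior samples given $\mathcal V$. Each pair $(\mathcal V,u^i)$ has the law of $(\mathcal V,u)$. Write

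$$g^i=g(u^i),\qquad\bar g=\mathbb E[g^1\mid\mathcal V],\qquad q=\|\mathbb E[u\mid\mathcal V]\|^2.$$

Two independent copies of a vector with mean $\mu$ and covariance $\Sigma$ have an inner product of variance $\|\Sigma\|_F^2+2\mu^\top\Sigma\mu$. Thus (D.5) gives, in $L^2$ and for $i\ne i'$,

$$\langle u^i,u^{i'}\rangle=q+o(1),\qquad\langle g^i,g^{i'}\rangle=\|\bar g\|^2+o(r).\tag{D.6}$$

By (D.1), conditioning on $X$ multiplies the density in (D.3) by at most $e^{\iota r}$. Conditioning on $\mathcal O$ multiplies it by at most $e^{o(r)}$ w.h.p. To see this, note that the likelihood of $\mathcal O$ at the true $\theta$ is w.h.p. $e^{o(r)}$ times the standard Gaussian density. By Markov's inequality, its predictive density is w.h.p. at least $1/r$ times that density.

The posterior density at $u$ given $\mathcal V$ is therefore at most $e^{4\iota r}$ w.h.p. For a unit vector $e$, the set $\{|\langle u,e\rangle|\ge3\sqrt\iota\}$ has uniform measure at most $2e^{-9\iota r/2}$. Hence every $\mathcal V$-measurable unit vector $e$ satisfies

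$$|\langle u,e\rangle|\le3\sqrt\iota\quad\text{w.h.p.}\tag{D.7}$$

Taking $e$ along the posterior mean gives $q\le10\iota$ w.h.p.

**Step 3: Integrate by parts.** Given $(T,s,\mathcal O,u^1,\dots,u^n)$, the density of $X$ is proportional to

$$e^{-\|X\|_F^2/2}\,h(X)\,\frac{\prod_{i\le n}\mathcal K(X,u^i)}{\big(\int\mathcal K(X,u)\,\mu(du)\big)^{n-1}}.$$

Here $\mathcal K(X,u)$ is $\prod_j\psi(X_ju)$ times the likelihood of $\mathcal O$. The measure $\mu$ collects the prior, $\chi$ and the other players' factors, so it does not depend on $X$.

We have $\nabla_X\log\mathcal K(X,u^i)=(g^i+\zeta^i)u^{i\top}$. The term $\zeta^i$ comes from $\mathcal O$ and has norm $O(\sqrt{\varepsilon_rr})=o(\sqrt r)$ in every $L^p$. Define the $\mathcal V$-measurable matrix

$$\Xi=\nabla\log h(X)-(n-1)\,\mathbb E[(g^1+\zeta^1)u^\top\mid\mathcal V].$$

For fixed conditioning variables, the density is a Gaussian times a bounded smooth function with bounded gradient. Integration by parts therefore gives

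$$\mathbb E\Big[\Big\langle-X+\sum_{i\le n}(g^i+\zeta^i)u^{i\top}+\Xi,\ \Psi\Big\rangle+\operatorname{div}_X\Psi\Big]=0\tag{D.8}$$

for the smooth fields $\Psi$ used below. These fields may depend on the conditioning variables.

The communication bound enters through $\Xi$. Up to the factor $\sqrt{1-\delta^2}/\delta$, the matrix $\nabla\log h$ is the conditional mean of $W$ given $u$, $T$ and all latent matrices. Jensen's inequality bounds its operator norm by $O(\sqrt r)$ in every $L^p$.

A standard Gaussian conditioned on an event of probability $h$ has mean of squared norm at most $2\log(1/h)$. Since $T$ takes at most $2^{b+2}$ values, $\mathbb P(1/h>2^{b+2}e^x)\le e^{-x}$. The second term of $\Xi$ has Frobenius norm $O(\sqrt r)$. Thus, in every $L^p$,

$$\|\Xi\|_{\rm op}=O(\sqrt r),\qquad\|\Xi\|_F=O(\sqrt b)=O(r\varepsilon_r).$$

Now use $\operatorname{tr}(\Xi\Sigma\Xi^\top)\le\|\Sigma\|_F\|\Xi\|_{\rm op}\|\Xi\|_F$, together with (D.5) and Hölder's inequality. This yields

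$$r\,\mathbb E\|\Xi(u^1-u^i)\|^2+\mathbb E\|\Xi^\top(g^1-g^i)\|^2=O(r^2\sqrt{\varepsilon_r})=o(r^2).\tag{D.9}$$

So the transcript has a negligible effect on (D.8) along differences of replicas.

**Step 4: Bound the predictable part of $g$.** We claim that

$$\mathbb E\|\bar g\|^2\le C\iota^2N+o(r).\tag{D.10}$$

Let $j$ be uniform in $[N]$ and put $y^i=X_ju^i$. Each $y^i$ has law $\nu$, and $\mathbb E\|\bar g\|^2/N=\mathbb E\langle\varphi(y^1),\varphi(y^2)\rangle$. It suffices to bound this expression in every subsequential weak limit of $(q,y^1,y^2,\dots)$.

In such a limit, $q\le10\iota$, and the $y^i$ are exchangeable given $q$. Moreover, $y^1$ is independent of $q$, by the law of large numbers over $j$.

Let $F$ be a bounded smooth $\mathbb R^R$-valued function with bounded derivatives. For $i\ge2$, apply (D.8) to the field whose $j$th block is

$$N^{-1}F\big(\langle u^1,u^2\rangle,X_ju^1,\dots,X_ju^n\big)(u^1-u^i)^\top.$$

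The terms containing $\Xi$ or $\zeta^{i'}$ vanish in the limit. Put $\omega^i=y^i-(1-q)\varphi(y^i)$. By (D.6), what remains is

$$\mathbb E\langle F,\omega^1-\omega^i\rangle=\mathbb E\big[(1-q)(\operatorname{div}_{y^1}F-\operatorname{div}_{y^i}F)\big].$$

By exchangeability, the averages $\bar\omega_n$ of $\omega^3,\dots,\omega^n$ converge in $L^2$ to some $\omega$. Take $F=f(q,y^1,y^2,\bar\omega_n)$, with $f$ smooth and compactly supported, and average over $i=3,\dots,n$. Since $\operatorname{div}_{y^i}F=O(1/n)$, letting $n\to\infty$ gives

$$\mathbb E\langle f,\ y^1-\omega-(1-q)\varphi(y^1)\rangle=\mathbb E[(1-q)\operatorname{div}_{y^1}f].$$

This says that the conditional law of $y^1$ given $(q,y^2,\omega)$, divided by $\psi(y)e^{-\|y-\omega\|^2/(2(1-q))}$, has zero distributional gradient. That law is therefore

$$\frac{\psi(y)}{\psi_q(\omega)}\,N(\omega,(1-q)I)(dy),\qquad\text{where }\psi_q(\omega)=\int\psi\,dN(\omega,(1-q)I).$$

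Given $q$ alone, $y^1$ has law $\psi\cdot N(0,I)$. Cancel $\psi(y)$ and take Fourier transforms. It follows that $\omega$ has conditional law $\psi_q\cdot N(0,qI)$.

The conditional mean of $\varphi(y^1)$ given $(q,y^2,\omega)$ is $\nabla\log\psi_q(\omega)$, and the same holds with the two replicas exchanged. Hence

$$\mathbb E[\langle\varphi(y^1),\varphi(y^2)\rangle\mid q]=\int\frac{\|\nabla\psi_q\|^2}{\psi_q}\,dN(0,qI).$$

The function $x\mapsto(\nabla\psi_q)(\sqrt q\,x)$ is obtained from $\nabla\psi$ by multiplying its Hermite component of degree $k$ by $q^{k/2}$. The components of degrees zero and one vanish, because $\nu$ has mean zero and covariance $I$. Since $\psi_q\ge\min\psi$, the last display is at most $Cq^2$. This proves (D.10).

**Step 5: Bound the score of the transcript.** The vector $\sigma=\sigma_\ell$ is a function of $(T,u^1)$ and is orthogonal to $u^1$. It has norm $O(r)$ in every $L^p$, and $\mathbb E\|\sigma\|^2=\mathbb E\langle g^1,X\sigma\rangle$.

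Apply (D.8) with $n=2$ and $\Psi=(g^1-g^2)\sigma^\top$. By (D.9),

$$\mathbb E\|\sigma\|^2=\mathbb E\langle g^2,X\sigma\rangle+\mathbb E\Big[\langle u^2,\sigma\rangle\Big(\langle g^1,g^2\rangle-\|g^2\|^2-\sum_j(\operatorname{div}\varphi)(X_ju^2)\Big)\Big]+o(r^2).$$

We have $\|\varphi\|^2+\operatorname{div}\varphi=\Delta\psi/\psi$, where $\Delta$ is the Laplacian. This function is bounded, and its mean under $\nu$ is $\mathbb E_\nu\|y\|^2-R=0$. The last two terms in the inner parentheses therefore sum to $O(\sqrt r)$ in $L^2$.

In the first expectation on the right, conditional independence lets us replace $g^2$ by $\bar g$. Next use (D.6), the bound $\|\bar g\|\le C\sqrt r$, and the bound $\|X\|_{\rm op}\le C\sqrt r$, which fails with exponentially small probability. These give

$$\mathbb E\|\sigma\|^2\le C\sqrt r\,\big(\mathbb E\|\bar g\|^2\,\mathbb E\|\sigma\|^2\big)^{1/2}+o(r^2).$$

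With (D.10), we conclude that $\mathbb E\|\sigma_\ell\|^2\le C\iota^2Nr+o(r^2)$ for every player.

**Step 6: Conclude.** The logarithmic Sobolev inequality on the unit sphere (Mueller & Weissler, 1982) states that every smooth probability density $\pi$ satisfies

$$\int\pi\log\pi\le\frac1{2(r-1)}\int\pi\|\nabla\log\pi\|^2.$$

Together with (D.2) and Step 5, it gives $I(u;T)\le C\alpha\iota^2r+o(r)$. Then (D.4) gives $\mathbb P(\tau\le b)\le C\alpha\iota+o(1)$.

On the complementary event, $\hat u$ is a function of $T$, so (D.7) applies to it. Choose $\iota$ with $3\sqrt\iota<\eta$ and $C\alpha\iota\le\eta$, and then choose $P_0$ to ensure (D.1). ∎

### D.5 Proof of Proposition 1

**Upper bounds in (a).** Let $X$ be a nearest point of $Z$ to $U$, with ties broken by a fair coin. At $t=0$, Cauchy–Schwarz gives $D(\mathbb EU)\le\mathbb E\|\mathbb EU-X\|^2\le\kappa\Phi(U)$. Hence $\rho^\star\le\kappa$.

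Let $e\in\{\pm1\}$ be the sign of $X$, and put $y=\mathbb Ee$. By symmetry, assume $y\ge0$. Set $\bar e=(e-y)/\sqrt{1-y^2}$, with $\bar e=0$ if $y=1$. Define

$$b=\mathbb E[\bar eU],\quad c=\mathbb E[\bar eX],\quad\Delta=\mathbb E[U-X],\quad w=\operatorname{Var}U-\|b\|^2,\quad\Pi=\|b-c\|^2+\|b\|^2/\beta.$$

Bessel's inequality gives $\Phi(U)\ge\|\Delta\|^2+\Pi+w/\beta$. Also $\|c\|^2\le\kappa\Pi$. Since the two cells are convex, $\mathbb EX+c\bar e=\mathbb E[X\mid e]$ lies in $Z$.

Write $U^{(t)}=\mathbb EU+tbg+G'$, where $g$ is standard normal and $G'$ is an independent centered Gaussian. Let $e'$ take values in the support of $\bar e$ and depend only on $g$ and fresh coins. Comparing $U^{(t)}$ with the feasible point $\mathbb EX+ce'$ gives

$$\Phi(U^{(t)})\le\mathbb E\|\Delta-ce'\|^2-2t\langle b,c\rangle\,\mathbb E[ge']+t^2\kappa\operatorname{Var}U/\beta.\tag{D.11}$$

Take $t=1/2$. If $y\ge1/2$, let $e'$ be the more likely value of $\bar e$, so that $e'^2\le1/3$. Then (D.11) is at most

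$$\big(\|\Delta\|+\sqrt{\kappa\Pi/3}\big)^2+\frac\kappa4\Phi(U)\le\Big(1+\frac{7\kappa}{12}\Big)\Phi(U).$$

If $y<1/2$, give $e'$ the law of $\bar e$. The normal density at its $p$-quantile is at least $\sqrt{8/\pi}\,p(1-p)$. So the monotone coupling has $\mathbb E[ge']\ge\sqrt{2(1-y^2)/\pi}>2/3$. Mix it with the independent coupling to make $\mathbb E[ge']=2/3$.

Write $b=\beta c/\kappa+b'$, so that $\Pi=\|c\|^2/\kappa+\kappa\|b'\|^2/\beta$. The right side of (D.11) becomes

$$\|\Delta\|^2+\Big(\frac7{12}+\frac5{12\kappa}\Big)\|c\|^2-\frac{\langle b',c\rangle}6+\frac{\kappa(\|b'\|^2+w)}{4\beta}.$$

Since $2|\langle b',c\rangle|\le\|c\|^2/\kappa+\kappa\|b'\|^2$, this too is at most $(1+7\kappa/12)\Phi(U)$.

**Lower bounds in (a).** Take $K=1$ and put $\gamma=\sqrt{2/\pi}$. Let $U_1=\pm\beta/\kappa$ with equal probabilities, so that $\Phi(U_1)=1/\kappa$. With $\sigma=t\beta/\kappa$, Jensen's inequality gives

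$$\Phi(U_1^{(t)})\ge(1-\gamma\sigma)_+^2+\sigma^2/\beta\ge\frac1{1+\gamma^2\beta}.$$

This proves the first bound.

Next let $U_2$ equal one plus a rare positive jump, with variance $s^2\to0$ and mean $1+o(s)$. Then $\Phi(U_2^{(t)})/\Phi(U_2)\to t^2(1+\beta/2)$ locally uniformly in $t$, and this ratio is always at least $t^2$. Add copies of $U_2$ to the family until their total $\Phi$ is $1/\kappa+o(1)$. In the limit,

$$\rho^\star\ge\frac\kappa2\inf_t\big\{(1-\gamma t)_+^2+t^2/2\big\}=\frac\kappa{2+8/\pi}>\frac\kappa5.$$

**Part (b).** Since $a=0$ and $Z=-Z$, we may multiply the relaxed solution and every $U_j$ by fair signs without changing the value. Then $\bar h=0$, $y=0$ and $\Delta=0$. For the binary rule, $\Phi(U)=\Pi+\kappa w/\beta$.

Take $t=\gamma$ and $e'=\operatorname{sign}g$ in (D.11). This gives

$$\Phi(U^{(\gamma)})\le\gamma^2\Phi(U)+(1-\gamma^2)\|c\|^2\le(\kappa-\gamma^2\beta)\Phi(U).$$

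Since $\gamma\le1$, the expression for $\mathbb E\,\mathcal E$ in Appendix D.2 gives the upper bound.

For the lower bound, $U_1$ now satisfies $\Phi(U_1^{(t)})=1-2\gamma\sigma+\kappa\sigma^2/\beta$. The minimum over $t$ is $(\kappa-\gamma^2\beta)\Phi(U_1)$. Since $\mathbb EU_1=0$, Appendix C.3 turns this distribution into hard instances with $a=0$. ∎
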